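# Sequential Cooperative Bayesian Inference on General Spaces: Strong Consistency and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sequential Cooperative Bayesian Inference (SCBI), a teacher and a learner rescale their shared likelihood after every datum. Wang, Wang and Shafto proved that, for a finite positive matrix, the posterior converges in probability, and they found its rate in expectation. We prove almost sure consistency for every positive measurable likelihood with distinguishable hypotheses on Polish spaces, for every prior, at almost every hypothesis. Thus Doob's theorem holds under cooperation. Schwartz's theorem does not: we give a counterexample, and restore the theorem under a local bound on likelihood ratios. We also obtain exact almost sure rates, sample complexity bounds with universal constants, a Bernstein–von Mises theorem, and minimax contraction rates for Gaussian process priors. The main tool is an inequality that separates two sets of hypotheses however extreme the rescaling becomes.

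## 1. Introduction

A teacher who can follow a learner's beliefs will choose the next example with those beliefs in mind. A learner who knows this will read the example accordingly. Wang, Wang and Shafto (2020), cited below as WWS, modeled this exchange as SCBI. In each round the likelihood is rescaled so that its two marginals are the teacher's prior on data and the learner's current belief.

WWS considered positive $n\times m$ matrices with $n\ge m$ and non-proportional columns. Their Theorem 3.5 states that the posterior converges in probability to the hypothesis being taught. Their Theorem 3.6 gives the limit of the expected log-odds per round. To our knowledge, these remain the strongest published results on the consistency of SCBI.

Many things one would teach, such as a location, a reward function or a density, do not come from a finite list. For ordinary Bayesian inference (BI), classical theorems cover such hypotheses. They do not apply to SCBI, whose sampling distribution changes with the posterior. On an infinite space the scaling factors need not be bounded, and a rescaling can make two different hypotheses almost indistinguishable. Even for matrices, an asymptotic rate does not say how many rounds are needed.

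Our goal is a consistency theory for SCBI at the level of generality known for BI. It rests on one observation. Rescaling can bring two teaching distributions close to each other, but it cannot bring both close to the teacher's prior on data, and in SCBI that prior is always the learner's prediction of the next datum. A single application of Hölder's inequality turns this into an exponential bound.

Section 2 constructs SCBI on general spaces. Section 3 contains the main results: strong consistency without regularity assumptions (Theorem 3.3), a finite-sample bound at a given hypothesis (Theorem 3.4), the failure of Schwartz's theorem (Theorem 3.6), and exact rates (Theorem 3.7). Section 4 treats sample efficiency, and Section 5 applies the theory to Gaussian process priors. Sections 6 and 7 discuss related work and open questions. Proofs are in the appendices.

**Preliminaries.** The Borel probability measures on a Polish space $\mathcal X$ form $\mathcal P(\mathcal X)$. All sets considered are Borel. We write $\theta(h)$ for $\theta(\{h\})$, and $\theta\sim\theta'$ when two measures have the same null sets. Norms of functions of the data are taken with respect to a fixed probability measure $\rho$. The almost everywhere positive probability densities form $\mathcal M\subset L^1(\rho)$, with the $L^1$ metric. A nonnegative sequence $x_k$ *decays exponentially* if $\limsup_k k^{-1}\log x_k<0$.

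## 2. The Construction

Let the data space $\mathcal D$ and the hypothesis space $\mathcal H$ be Polish. The agents share the teacher's prior $\rho\in\mathcal P(\mathcal D)$, the learner's prior $\theta_0\in\mathcal P(\mathcal H)$, and a Borel function $M:\mathcal D\times\mathcal H\to(0,\infty)$. We call $M_h=M(\cdot,h)$ the *column* of $h$, and assume throughout:

(**i**) Each column is a probability density with respect to $\rho$.

(**ii**) Distinct hypotheses have distinct columns in $L^1(\rho)$.

### 2.1 SCBI on a General Space

A *scaling* of $\theta\in\mathcal P(\mathcal H)$ is a Borel function $u:\mathcal D\to(0,\infty)$ such that $z(h)=\int uM_h\,\mathrm d\rho$ is finite for $\theta$-almost every $h$, and

$$\int \frac{u(d)M(d,h)}{z(h)}\,\theta(\mathrm dh)=1\quad\text{for $\rho$-almost every }d. \tag{1}$$

This is the Schrödinger system, the general form of Sinkhorn scaling.

**Lemma 2.1.** *Every $\theta$ has a scaling $u_\theta$, unique up to a constant factor and null sets. It can be chosen jointly Borel in $(\theta,d)$.*

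Results of this kind have a long history; see Léonard (2019) and Ghosal, Nutz and Bernton (2022). We do not count the lemma among our contributions. Appendix C proves the form we need.

Write $z_\theta$ for the corresponding $z$, and put

$$p_\theta(d\mid h)=\frac{u_\theta(d)M(d,h)}{z_\theta(h)},\qquad (T_d\theta)(\mathrm dh)=p_\theta(d\mid h)\,\theta(\mathrm dh).$$

On the null sets where $z_\theta(h)=\infty$ or (1) fails, set $p_\theta(\cdot\mid h)=1$ and $T_d\theta=\theta$, respectively.

**Sequential Cooperation.** Start from $\Theta_0=\theta_0$. To teach $h$, the teacher draws $D_{k+1}$ from the density $p_{\Theta_k}(\cdot\mid h)$, and the learner moves to $\Theta_{k+1}=T_{D_{k+1}}\Theta_k$. For finite spaces and uniform $\rho$, this is the algorithm of WWS.

Let $P_h$ be the law of the data and $\mathbb E_h$ its expectation. Let $\mathcal F_k=\sigma(D_1,\dots,D_k)$ and $Q=\rho^{\otimes\mathbb N}$. The product

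$$Z_k(h)=\prod_{i<k}p_{\Theta_i}(D_{i+1}\mid h)$$

is the density of $P_h$ with respect to $Q$ on $\mathcal F_k$. Almost surely it is also the density of $\Theta_k$ with respect to $\theta_0$. Hence, for $\mathcal F_k$-measurable $Y\ge0$,

$$\int_B\mathbb E_h[Y]\,\theta_0(\mathrm dh)=\mathbb E_Q[Y\,\Theta_k(B)]. \tag{2}$$

SCBI is *strongly consistent at $h$* if, $P_h$-almost surely, $\Theta_k(U)\to1$ for every neighborhood $U$ of $h$.

### 2.2 Bayesian Inference: the Baseline

BI uses $u\equiv1$ in every round. Doob (1949) proved that it is strongly consistent at $\theta_0$-almost every $h$. Schwartz (1965) treated a given $h$. If

$$\theta_0\{g:\mathrm{KL}(M_h,M_g)<\epsilon\}>0\quad\text{for every }\epsilon>0, \tag{3}$$

then the BI posterior almost surely concentrates on every weak neighborhood of the distribution $M_h\rho$.

## 3. Consistency

### 3.1 Separating Two Sets of Hypotheses

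SCBI is unchanged by rescaling the rows and columns of $M$. We use a distance with the same invariance.

**Definition 3.1.** For $F,G\in\mathcal M$, let

$$r(F,G)=\inf_{\lambda>0}\left\|\frac{F-\lambda G}{F+\lambda G}\right\|_2=\inf_{t\in\mathbb R}\left\|\tanh\frac{\log(F/G)-t}{2}\right\|_2 .$$

A *mixture over* $A\subset\mathcal H$ is a density $\int_AM_g\,\nu(\mathrm dg)$, where $\nu$ is a probability measure on $A$. Let $r(A,B)$ be the infimum of $r(F,G)$ over mixtures $F$ over $A$ and $G$ over $B$. We omit braces around single hypotheses.

The function $r$ is a metric on $\mathcal M$ and is continuous for the $L^1$ topology (Lemma A.1).

**Theorem 3.2 (Separation).** *For all $A,B\subset\mathcal H$ and all $k$,*

$$\mathbb E_Q\big[(\Theta_k(A)\Theta_k(B))^{1/3}\big]\le(\theta_0(A)\theta_0(B))^{1/3}\,e^{-k\,r(A,B)^2/3}. \tag{4}$$

*If $z_\theta(h)<\infty$ for every $\theta\sim\theta_0$, then also*

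$$\mathbb E_Q\big[(\Theta_k(A)Z_k(h))^{1/3}\big]\le\theta_0(A)^{1/3}\,e^{-k\,r(A,h)^2/3}. \tag{5}$$

No bound on $M$ or on the scalings enters. This is why the next theorem needs no regularity assumption.

**Theorem 3.3 (Strong consistency).** *Let $\theta_0$ be any prior. For $\theta_0$-almost every $h$, SCBI is strongly consistent at $h$, and the following hold $P_h$-almost surely.*

*(a) If $\theta_0(h)>0$, then $\Theta_k(h)\to1$.*

*(b) $\Theta_k(A)$ decays exponentially for every $A$ whose columns lie in a compact subset of $\mathcal M\setminus\{M_h\}$.*

*Remark 1.* A null set contains no atom of the prior. So (a) contains Theorem 3.5 of WWS, with almost sure convergence and without $n\ge m$. For matrices alone, almost sure convergence is a short step from their work, since a calculation in their appendix shows that the posterior odds against the true hypothesis form a martingale. The substance of Theorem 3.3 is its generality. Assumption (ii) cannot be dropped, because the odds between equal columns never change.

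### 3.2 Teaching a Given Hypothesis

Fix $h$, and define

$$f_g=\log\frac{M_g}{M_h},\qquad B_{L,\epsilon}=\{g:\|f_g\|_\infty\le L,\ \|f_g\|_2\le\epsilon\}.$$

Call $h$ *boundedly supported* if there is an $L$ such that $\theta_0(B_{L,\epsilon})>0$ for every $\epsilon>0$. This is condition (3) restricted to hypotheses with $\|f_g\|_\infty\le L$. It asks nothing of the other hypotheses, and every atom of the prior satisfies it.

**Theorem 3.4 (Finite-sample bound).** *For each $L>0$ there is a constant $c_L$, depending only on $L$, with the following property. Suppose $\theta_0(B_{L,\epsilon})>0$, and set*

$$\gamma=\frac{e^{-L}}3,\qquad \Lambda=\frac{e^{c_Lk\epsilon^2}}{\theta_0(B_{L,\epsilon})^{2}}.$$

*Then for every countable family of sets $A_j$ and every $t>0$,*

$$\mathbb E_h\,\Theta_k\Big(\bigcup_jA_j\Big)\le t^{-\gamma}+(t\Lambda)^{2/3}\sum_j\theta_0(A_j)^{1/3}e^{-k\,r(A_j,h)^2/3}. \tag{6}$$

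**Corollary 3.5.** *Let $h$ be boundedly supported. Then $\Theta_k(A)$ decays exponentially, $P_h$-almost surely, in each of the following cases.*

*(a) $A$ is covered by sets $A_j$ with $\inf_jr(A_j,h)>0$ and $\sum_j\theta_0(A_j)^{1/3}<\infty$.*

*(b) The columns of $A$ lie in a compact subset of $\mathcal M\setminus\{M_h\}$.*

*(c) $\mathcal D$ is finite and $A=\{g:\|M_g-M_h\|_1\ge\delta\}$ for some $\delta>0$.*

The bound $L$ has no counterpart in Schwartz's theorem, and it cannot be deleted.

**Theorem 3.6 (Kullback–Leibler support is not enough).** *There is a model with $\mathcal D$ countable and $\mathcal H$ a countable compact subset of $\mathcal M$, and a hypothesis $h$, with the following property. For every $\delta>0$, some prior satisfies (3) and makes BI strongly consistent at $h$, while under SCBI*

$$P_h\big(\Theta_k(g_0)\to1\big)\ge1-\delta$$

*for a false hypothesis $g_0$.*

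In the example, the learner starts out confident in $g_0$. After the resulting rescaling, a teacher of any of the other hypotheses near $h$ would favor a rare datum. The teacher of $h$ seldom sends that datum, and the learner counts its absence against them.

**Rate of Convergence.** Define

$$K(h,g)=\log\int e^{f_g}\,\mathrm d\rho-\int f_g\,\mathrm d\rho\ \in[0,\infty],$$

with $K(h,g)=\infty$ if the first integral diverges. For a matrix, this is the divergence between columns $h$ and $g$ of the matrix $\mathbf M^\sharp$ of WWS.

**Theorem 3.7 (Exact rates).** *Each of the following limits holds $P_h$-almost surely.*

*(a) If $h\ne g$ are atoms of $\theta_0$, then $k^{-1}\log\Theta_k(g)\to-K(h,g)$. In particular, if $\mathcal H$ is finite and $\mathcal D$ is arbitrary,*

$$\frac1k\log\frac{\Theta_k(h)}{1-\Theta_k(h)}\longrightarrow\min_{g\ne h,\ \theta_0(g)>0}K(h,g).$$

*(b) Let $h$ be boundedly supported. Suppose that $\theta_0(A)>0$, that $\sup_{g\in A}\|f_g\|_\infty<\infty$, and that the columns of $A$ lie in a compact subset of $\mathcal M$. Then*

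$$\frac1k\log\Theta_k(A)\longrightarrow-\operatorname*{ess\,inf}_{g\in A}K(h,g),$$

*where the essential infimum is taken under $\theta_0$.*

*Remark 2.* For a positive matrix, the log-odds change by a bounded amount in each round. So (a) implies Theorem 3.6 of WWS by bounded convergence.

## 4. Sample Efficiency

### 4.1 The Number of Rounds

Let $e_k=\mathbb E_h[1-\Theta_k(h)]$ be the expected error after $k$ rounds.

**Theorem 4.1.** *Let $\theta_0$ be uniform on $m\ge2$ hypotheses, and let $r_h=\min_{g\ne h}r(g,h)$. Then $e_k\le m^{4/3}e^{-kr_h^2/3}$. Thus $e_k\le\delta$ as soon as*

$$k\ge\frac{4\log m+3\log(1/\delta)}{r_h^2}.$$

*If $m=2$, then for every model the first $k$ with $e_k\le1/4$ satisfies*

$$\frac1{8r_h^2}\le k\le\Big\lceil\frac5{r_h^2}\Big\rceil.$$

For two hypotheses, therefore, $r$ determines the sample complexity up to a universal constant. For larger $m$, the term $\log m$ is needed in the worst case (Appendix B.3).

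*Remark 3.* The asymptotic rate can be a poor guide to the number of rounds. Take uniform $\rho$ on $n$ points and two columns proportional to $(S,1,1,\dots,1)$ and $(1,S,1,\dots,1)$. As $S\to\infty$, the rate $K=\log(1+(S+S^{-1}-2)/n)$ tends to infinity, and the error of BI after one round tends to zero. Yet $r^2\le2/n$, so SCBI needs at least $n/16$ rounds to reach error $1/4$.

### 4.2 Distribution of the Posterior

Now let $h$ be an interior point of $\mathcal H\subset\mathbb R^l$. Derivatives of $f_g$ are taken in $g$.

**Theorem 4.2 (Bernstein–von Mises).** *Suppose SCBI is strongly consistent at $h$, and that on a closed ball $U$ centered at $h$:*

1. *$\theta_0$ has a positive continuous Lebesgue density;*
2. *$g\mapsto f_g(d)$ is twice continuously differentiable for every $d$;*
3. *$\Gamma=\sup_{g\in U}(|\nabla f_g|+\|\nabla^2f_g\|)$ satisfies $\int e^{a\Gamma}\mathrm d\rho<\infty$ for some $a>0$.*

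*Suppose also that $I=\operatorname{Cov}_\rho(\nabla f_g|_{g=h})$ is nonsingular. Then there are $\mathcal F_k$-measurable vectors $\Delta_k$, converging in law under $P_h$ to $N(0,I^{-1})$, such that*

$$\big\|\Theta_k-N\big(h+\Delta_k/\sqrt k,\ (kI)^{-1}\big)\big\|_{\mathrm{TV}}\to0\quad\text{in $P_h$-probability.}$$

By Theorem 3.3, the consistency assumption holds at $\theta_0$-almost every $h$. Cooperation changes the Fisher information in one respect: the covariance of the score is computed under $\rho$ in place of $M_h\rho$.

*Remark 4.* Take all positive distributions on $n$ points, in their natural parameters, with uniform $\rho$ and a positive continuous prior density. By Corollary 3.5(c), the theorem applies at every $h$. Under a distribution $P$, the covariance of the score has determinant $\prod_dP(d)$. So the limiting volume of the SCBI credible ellipsoid, divided by that for BI, is $\prod_dM(d,h)^{1/2}$. By the arithmetic–geometric mean inequality, this is less than $1$ unless $M_h\equiv1$.

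## 5. Gaussian Process Priors: an Application

Suppose the teacher conveys a density on $\mathcal D=[0,1]$, with $\rho$ uniform. Let $\mathcal H$ be the continuous functions with integral zero, and let $M_g=e^g/\int e^g\mathrm d\rho$. Let $\theta_0$ be the law of $W-\int W\mathrm d\rho$, where $W$ is a centered Gaussian element of $C[0,1]$ with reproducing kernel Hilbert space $\mathbb H$. Likelihood ratios are not uniformly bounded over this model. Put

$$\varphi_h(\epsilon)=\inf\{\|v\|_{\mathbb H}^2:\|v-h\|_\infty<\epsilon\}-\log\Pr(\|W\|_\infty<\epsilon).$$

**Theorem 5.1.** *(a) There is a universal constant $R$ such that, if $h$ lies in the uniform closure of $\mathbb H$, $\epsilon\le1/4$, and $k\epsilon^2\ge\max\{1,\varphi_h(\epsilon)\}$, then*

$$\mathbb E_h\,\Theta_k\{g:r(g,h)\ge R\epsilon\}\le3e^{-k\epsilon^2/9}.$$

*(b) For each $\beta>0$ there is $c>0$ with the following property. For any prior and any estimator $\hat h(D_1,\dots,D_k)$, some $h\in\mathcal H$ in the unit ball of $C^\beta[0,1]$ satisfies*

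$$P_h\big(r(\hat h,h)\ge c\,k^{-\beta/(2\beta+1)}\big)\ge1/2.$$

For example, let $\beta=j+1/2$, and let $W$ be $j$-fold integrated Brownian motion plus $\sum_{i\le j}\xi_ix^i/i!$, with independent standard normal $\xi_i$. Then $\varphi_h(\epsilon)=O(\epsilon^{-1/\beta})$ for $h\in C^\beta[0,1]$ (van der Vaart and van Zanten, 2008, Theorem 4.1). By (a), SCBI contracts at the rate $k^{-\beta/(2\beta+1)}$. By (b), this is the minimax rate for data produced by an SCBI teacher.

## 6. Related Work

The literature on cooperative inference (Shafto et al., 2014; Yang et al., 2018; Wang, Wang, Paranamana and Shafto, 2020) analyzes a single exchange and identifies it with matrix scaling. The sequential model and the rate $K$ are due to WWS. Generalized belief transport (Wang, Wang and Shafto, 2023) places BI and cooperative inference in a common family of learners on finite sets. We know of no earlier consistency theorem for SCBI on infinite spaces, and no earlier published finite-sample bound.

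The literature on Bayesian asymptotics supplies several of our methods. Separating convex sets of densities goes back to Le Cam (1973) and Birgé (1983). Walker (2004) used martingales and summable powers of prior masses, and Ghosal, Ghosh and van der Vaart (2000) obtained rates from prior mass and entropy. Our passage from $Q$ to $P_h$ is an instance of what Kleijn (2021) calls remote contiguity. Theorem 3.6 is in the spirit of Freedman (1963), although here condition (3) holds. Exact posterior rates for fixed models appear in Shalizi (2009), and posterior normality under adaptive design in Paninski (2005). The last step in the proof of Theorem 4.2 is the classical Laplace argument. The ingredients specific to this paper are Theorem 3.2 and Lemma A.2, both uniform over rescalings.

The literature on posterior matching (Shayevitz and Feder, 2011; Mesa et al., 2019) also studies feedback schemes whose outputs are independent when the message is drawn from the prior. There the sender encodes for a fixed noisy channel. In SCBI the teaching distribution is a rescaling of the likelihood itself.

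## 7. Conclusions

SCBI is strongly consistent at almost every hypothesis of every positive model with distinguishable hypotheses. At a given hypothesis it can fail where BI succeeds, and bounded support restores exponential concentration in the settings of Corollary 3.5. The asymptotic rate is governed by $K$, while $r$ controls the number of rounds.

We kept two assumptions of WWS: the likelihood is positive, and the agents share the likelihood and the prior. We also do not claim that bounded support is necessary. An exact description of the hypotheses at which SCBI is consistent remains open.

## Appendix A. Proofs of the Consistency Theorems

### A.1 Proof of Theorem 3.2

**Lemma A.1.** *The function $r$ is a metric on $\mathcal M$, continuous for the $L^1$ topology, and $r(F,G)\le\frac12\|\log(F/G)\|_2$.*

*Proof.* Symmetry and the bound are immediate. The triangle inequality follows from Minkowski's inequality and the subadditivity of $x\mapsto\tanh|x|$. The norm in Definition 3.1 is continuous in $t$ and tends to $1$ as $|t|\to\infty$. So if $r(F,G)=0$, the infimum is attained, $F/G$ is constant, and $F=G$. Finally, if $F_i\to F$ in $\mathcal M$, then $r(F_i,F)\le\|(F_i-F)/(F_i+F)\|_2\to0$ by bounded convergence. ∎

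Let $p\propto uF$ and $q\propto uG$ be probability densities, where $u>0$ is arbitrary. We have

$$(pq)^{1/3}=\Big(\frac{p+q}2\Big)^{2/3}\Big(1-\Big(\frac{p-q}{p+q}\Big)^2\Big)^{1/3}.$$

The factor $u$ cancels from $(p-q)/(p+q)$, which equals $(F-\lambda G)/(F+\lambda G)$ for some $\lambda>0$. Hölder's inequality with exponents $3/2$ and $3$ gives

$$\int(pq)^{1/3}\,\mathrm d\rho\le\big(1-r(F,G)^2\big)^{1/3}\le e^{-r(F,G)^2/3}. \tag{7}$$

Fix $\theta$ with $\theta(A)\theta(B)>0$. Let $A^j=A\cap\{1/j\le z_\theta<\infty\}$, and define $B^j$ likewise. The measure $\theta/z_\theta$ is finite on $A^j$. So, for large $j$, the function $d\mapsto T_d\theta(A^j)/\theta(A^j)$ is a probability density proportional to $u_\theta F$, where $F$ is a mixture over $A$. The same holds for $B^j$. Apply (7) and let $j\to\infty$. Monotone convergence gives

$$\int\big(T_d\theta(A)\,T_d\theta(B)\big)^{1/3}\rho(\mathrm dd)\le(\theta(A)\theta(B))^{1/3}e^{-r(A,B)^2/3}.$$

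This is trivial when $\theta(A)\theta(B)=0$. Under $Q$, the datum $D_{k+1}$ has law $\rho$ and is independent of $\mathcal F_k$, so iteration proves (4). For (5), take $q=p_\theta(\cdot\mid h)$ in (7), and note that $\Theta_k\sim\theta_0$. ∎

### A.2 Proof of Theorem 3.3

Draw $H$ from $\theta_0$, and then the data from $P_H$. By (2), the data have law $Q$, and $\Theta_k$ is the conditional law of $H$ given $\mathcal F_k$. Let $\Theta_\infty$ be the conditional law of $H$ given all the data. By martingale convergence, $\Theta_k(A)\to\Theta_\infty(A)$ almost surely for each fixed $A$.

Choose a countable base of $\mathcal M$ consisting of open balls. For such a ball $V$, let $A_V=\{g:M_g\in V\}$. This set is Borel, and every mixture over it lies in $V$ by convexity of the norm. Call a pair $(V,V')$ *separated* if $\inf_{V\times V'}r>0$. By Lemma A.1, any two distinct elements of $\mathcal M$ lie in a separated pair.

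For a separated pair, (4) gives a $c>0$ such that

$$\mathbb E_Q\sum_ke^{ck}\big(\Theta_k(A_V)\Theta_k(A_{V'})\big)^{1/3}<\infty.$$

Thus, almost surely, $\Theta_k(A_V)\Theta_k(A_{V'})$ decays exponentially for every separated pair, and $\Theta_\infty(A_V)\Theta_\infty(A_{V'})=0$.

By (ii), these countably many rectangles $A_V\times A_{V'}$ cover the complement of the diagonal in $\mathcal H^2$. So $\Theta_\infty\otimes\Theta_\infty$ is carried by the diagonal, and $\Theta_\infty$ is a point mass. Being the conditional law of $H$, it equals $\delta_H$ almost surely.

Consequently $\Theta_k(A)\to\mathbf 1_A(H)$ almost surely, simultaneously for all $A$ in a countable base of $\mathcal H$, all atoms of $\theta_0$, and all sets $A_V$. By Fubini's theorem, these statements and the exponential decay above hold $P_h$-almost surely for $\theta_0$-almost every $h$. This proves strong consistency and (a).

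For (b), cover the compact set by finitely many balls $V$, each separated from some ball $V'\ni M_h$. Since $\Theta_k(A_{V'})\to1$, each $\Theta_k(A_V)$ decays exponentially. ∎

### A.3 Proofs of Theorem 3.4 and Corollary 3.5

Write $B=B_{L,\epsilon}$, and let $\theta\sim\theta_0$. Since $\theta(B)>0$, some $g\in B$ has $z_\theta(g)<\infty$. Hence $z_\theta$ is finite at $h$, and at every $g$ with $f_g$ bounded. For such $g$,

$$p_\theta(\cdot\mid g)=\frac{qe^{f_g}}{\int qe^{f_g}\,\mathrm d\rho},\qquad q=p_\theta(\cdot\mid h). \tag{8}$$

**Lemma A.2.** *For a suitable $c_L$, we have $\mathbb E_h[Z_k(h)^\gamma]\le\Lambda^\gamma$.*

*Proof.* Let $\alpha=2\gamma/(1-\gamma)$, so that $\alpha\le e^{-L}$. For $|y|\le L$, put

$$s(y)=1-\alpha(e^y-1)\ge e^{-L},\qquad\psi(y)=e^{-2y}s(y)^{-2/\alpha}.$$

The function $\psi$ is smooth, with $\psi(0)=1$ and $\psi'(0)=0$. Choose $c_L>0$ such that $\psi(y)\le1+c_Ly^2$ on $[-L,L]$.

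Let $g\in B$ and $f=f_g$. Let $q$ be any positive probability density, and put $\mu=\int qe^f\mathrm d\rho$. The weighted arithmetic–geometric mean inequality gives

$$q^{1-\gamma}e^{-2\gamma f}=(q\,s(f))^{1-\gamma}\psi(f)^\gamma\le(1-\gamma)\,q\,s(f)+\gamma\,\psi(f).$$

Integrate, and use $1+x\le e^x$ and $\mu-1\ge\log\mu$:

$$\int q^{1-\gamma}e^{-2\gamma f}\,\mathrm d\rho\le1-2\gamma(\mu-1)+\gamma c_L\epsilon^2\le\mu^{-2\gamma}e^{\gamma c_L\epsilon^2}.$$

With $p=qe^f/\mu$, this reads $\int q^{1+\gamma}p^{-2\gamma}\mathrm d\rho\le e^{\gamma c_L\epsilon^2}$. By (8) and iteration,

$$\mathbb E_h\big[Z_k(h)^\gamma Z_k(g)^{-2\gamma}\big]\le e^{\gamma c_Lk\epsilon^2}\qquad(g\in B).$$

Now average over $g$ under $\theta_0(\cdot\mid B)$. By Jensen's inequality, the average of $Z_k(g)^{-2\gamma}$ is at least $(\Theta_k(B)/\theta_0(B))^{-2\gamma}\ge\theta_0(B)^{2\gamma}$. ∎

*Proof of Theorem 3.4.* By Lemma A.2 and Markov's inequality, $P_h(Z_k(h)>t\Lambda)\le t^{-\gamma}$. On the complementary event,

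$$\begin{aligned}\mathbb E_h[\Theta_k(A_j);\,Z_k(h)\le t\Lambda]&=\mathbb E_Q[Z_k(h)\Theta_k(A_j);\,Z_k(h)\le t\Lambda]\\&\le(t\Lambda)^{2/3}\,\mathbb E_Q\big[(Z_k(h)\Theta_k(A_j))^{1/3}\big].\end{aligned}$$

Apply (5) and sum over $j$. ∎

*Proof of Corollary 3.5.* For (a), let $s=\inf_jr(A_j,h)$. Choose $\epsilon$ with $c_L\epsilon^2\le s^2/8$, and take $t=e^{ks^2/8}$. The right side of (6) then decays exponentially. Markov's inequality and the Borel–Cantelli lemma give the claim.

For (b), the finite cover at the end of Appendix A.2 satisfies (a).

For (c), we may assume that $\rho$ has full support. There is an $\eta>0$ such that each $g\in A$ satisfies $e^{f_g(d)}\ge e^\eta e^{f_g(d')}$ for some pair $(d,d')$. For a fixed pair, this inequality is linear in $M_g$, so it passes to mixtures. It forces an $r$-distance of at least $\sqrt{\min_d\rho(d)}\,\tanh(\eta/4)$ from $M_h$. So (a) applies to this finite cover. ∎

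### A.4 Proof of Theorem 3.6

Let $\mathcal D=\{1,2,\dots\}$, $\rho(d)=2^{-d}$, and $S=2\cdot52^2$. Choose $J\ge1$ such that $2j\sqrt{S2^{-j}}\le1$ for all $j\ge J$. The hypotheses are $h$, $g_0$, and $g_j$ for $j\ge J$, with

$$M_h=1,\qquad M_{g_0}(d)\propto\frac1d,\qquad M_{g_j}(d)=\frac{1+S2^jj^{-1}\mathbf 1_{d=j}}{1+S/j}.$$

Since $M_{g_j}\to M_h$ in $L^1$, the model is compact. For $\eta>0$, define the prior by

$$\theta_0(h)=0,\qquad\theta_0(g_j)=\eta^2\,104^{-2j}\,\theta_0(g_0).$$

We have $\mathrm{KL}(M_h,M_{g_j})\le\log(1+S/j)\to0$, so (3) holds. Weak and $L^1$ convergence of distributions agree on a countable discrete space. Schwartz's theorem therefore shows that BI is strongly consistent at $h$.

For SCBI, write

$$X_k(j)=\frac{\Theta_k(g_j)}{\Theta_k(g_0)},\qquad v_k=p_{\Theta_k}(\cdot\mid g_0),\qquad R_j(d)=d+S2^j\mathbf 1_{d=j}.$$

Since $R_j\propto M_{g_j}/M_{g_0}$,

$$X_{k+1}(j)=X_k(j)\,\frac{R_j(D_{k+1})}{\int R_jv_k\,\mathrm d\rho}. \tag{9}$$

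Let $\tau$ be the first $k\ge0$ with $\sum_jX_k(j)>2^{-k-1}$. For $k<\tau$ we have $1-\Theta_k(g_0)\le2^{-k-1}$. We bound both parts of the fraction in (9) for such $k$.

*Numerator.* By (1), $v_k\le1/\Theta_k(g_0)\le2$. The teacher's density is $d\,v_k(d)$ divided by a finite constant that is at least $1$, so it is at most $2d$. Hence

$$\mathbb E_h\big[\sqrt{R_j(D_{k+1})}\mid\mathcal F_k\big]\le2\sum_dd^22^{-d}+2j\sqrt{S2^{-j}}\le13.$$

*Denominator.* It is always at least $1$. Also $p_{\Theta_k}(j\mid g)\rho(j)\le1$ for every $g$, so (1) gives

$$\rho(j)\le v_k(j)\rho(j)+1-\Theta_k(g_0).$$

If $k\ge j$, it follows that $v_k(j)\ge1/2$, and the denominator is at least $S/2=52^2$.

Before $\tau$, the conditional growth factor of $\sqrt{X_k(j)}$ is therefore at most $13$, and at most $1/4$ once $k\ge j$. By induction,

$$\mathbb E_h\big[\sqrt{X_k(j)};\,\tau\ge k\big]\le\sqrt{X_0(j)}\;52^j4^{-k}=\eta\,2^{-j}4^{-k}.$$

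On $\{\tau=k\}$ we have $\sum_j\sqrt{X_k(j)}>2^{-(k+1)/2}$. Thus

$$P_h(\tau<\infty)\le\eta\sum_{k\ge0}2^{(k+1)/2}4^{-k}\le3\eta.$$

On $\{\tau=\infty\}$, $\Theta_k(g_0)\to1$. Take $\eta=\delta/3$. ∎

### A.5 Proof of Theorem 3.7

Write $q_i=p_{\Theta_i}(\cdot\mid h)$.

**(a)** Since $Z_k(h)\le1/\theta_0(h)$ for all $k$, we have $P_h\ll Q$. By (1), $q_i\le1/\Theta_i(h)$, and this bound tends to $1$ by Theorem 3.3. So $q_i\to1$ in $L^1$. The same bound and Fatou's lemma give

$$\mu_i:=\int q_ie^{f_g}\,\mathrm d\rho\longrightarrow\int e^{f_g}\,\mathrm d\rho.$$

Suppose this limit is finite. Then $f_g^+$ is integrable, and

$$\log\frac{\Theta_k(g)}{\Theta_k(h)}=\log\frac{\theta_0(g)}{\theta_0(h)}+\sum_{i<k}\big(f_g(D_{i+1})-\log\mu_i\big).$$

The strong law of large numbers holds under $Q$, hence under $P_h$, and gives the claim. This includes the case $\int f_g\,\mathrm d\rho=-\infty$.

Suppose the limit is infinite. Then the densities $q_ie^{f_g}/\mu_i$ tend to $0$ in measure. Their square roots are bounded in $L^2$, so $b_i=\int(q_ie^{f_g}/\mu_i)^{1/2}\mathrm d\rho\to0$. The process $Z_k(g)^{1/2}/\prod_{i<k}b_i$ is a nonnegative $Q$-martingale, so it is almost surely bounded under $Q$ and under $P_h$. Hence $k^{-1}\log\Theta_k(g)\to-\infty$.

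The statement for finite $\mathcal H$ follows by summing over $g$.

**(b)** Lemma A.2 and the Borel–Cantelli lemma give $\limsup_kk^{-1}\log Z_k(h)\le c_L\epsilon^2$ for every $\epsilon>0$. Let $a_i=\int\sqrt{q_i}\,\mathrm d\rho\le1$. The process $Z_k(h)^{-1/2}/\prod_{i<k}a_i$ is a nonnegative $P_h$-martingale. So, for an almost surely finite $C$,

$$0\le\sum_{i<k}(1-a_i)\le C+\tfrac12\log Z_k(h).$$

Since $\|q_i-1\|_1^2\le8(1-a_i)$, we conclude that

$$\log Z_k(h)=o(k),\qquad\sum_{i<k}\|q_i-1\|_1=o(k). \tag{10}$$

Let $L'=\sup_A\|f_g\|_\infty$ and fix $\eta>0$. By compactness and bounded convergence, $\{e^{f_g}:g\in A\}$ is totally bounded in $L^1$. Partition $A$ into finitely many pieces on which this family has diameter at most $\eta$. Let $A'$ be a piece with positive prior mass. By (8),

$$\frac{\Theta_{i+1}(A')}{\Theta_i(A')}=\frac{q_i(D_{i+1})\,e^{\phi_i(D_{i+1})}}{\int q_ie^{\phi_i}\,\mathrm d\rho},$$

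where $e^{\phi_i}$ is an $\mathcal F_i$-measurable average of the functions $e^{f_g}$, $g\in A'$. In particular $\|\phi_i\|_\infty\le L'$. The strong law for bounded martingale differences and (10) give

$$\log\Theta_k(A')=-\sum_{i<k}\Big(\log\int e^{\phi_i}\,\mathrm d\rho-\int\phi_i\,\mathrm d\rho\Big)+o(k).$$

For every $g\in A'$ we have $\|e^{\phi_i}-e^{f_g}\|_1\le\eta$. Each bracket is therefore within $2e^{L'}\eta$ of $K(h,g)$. Summing over the pieces, every limit point of $-k^{-1}\log\Theta_k(A)$ is within $2e^{L'}\eta$ of $\operatorname{ess\,inf}_AK(h,\cdot)$. Let $\eta\to0$ along a sequence. ∎

## Appendix B. Proofs about Sample Efficiency

### B.1 Proof of Theorem 4.1

By (2) and (4),

$$e_k=m\sum_{g\ne h}\mathbb E_Q[\Theta_k(h)\Theta_k(g)]\le(m-1)\,m^{1/3}e^{-kr_h^2/3}.$$

This gives both upper bounds, since $2^{1/3}e^{-5/3}<1/4$.

For the lower bound, let $\mathcal H=\{h,g\}$ and $Y_k=\Theta_k(h)$. Then $Y_k$ is a $Q$-martingale starting at $1/2$. With $\sigma(x)=1/(1+e^{-x})$, we have $Y_{k+1}=\sigma(x_k-f_g(D_{k+1}))$ for some $\mathcal F_k$-measurable $x_k$. Also $|\sigma(x)-\sigma(y)|\le\tanh(|x-y|/4)$. So for every $t$,

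$$\operatorname{Var}_Q(Y_{k+1}\mid\mathcal F_k)\le\int\big(\sigma(x_k-f_g)-\sigma(x_k-t)\big)^2\mathrm d\rho\le\int\tanh^2\frac{f_g-t}2\,\mathrm d\rho.$$

Minimizing over $t$ and summing over rounds gives $\operatorname{Var}_Q(Y_k)\le kr_h^2$. By (2),

$$e_k=2\,\mathbb E_Q[Y_k(1-Y_k)]\ge\tfrac12-2kr_h^2.\qquad∎$$

### B.2 Proof of Theorem 4.2

Let $U_\eta$ be the closed ball of radius $\eta$ about $h$, and let $\bar\Gamma=\int\Gamma\,\mathrm d\rho$. Fix $\eta_0<\min\{a/2,1/2\}$ smaller than the radius of $U$.

**Step 1: local control of the teaching distributions.** Let $\theta\sim\theta_0$, $\eta\le\eta_0$, and $g\in U_\eta$. The density $\bar p=\int p_\theta(\cdot\mid g')\,\theta(\mathrm dg'\mid U_\eta)$ is at most $1/\theta(U_\eta)$, by (1). Since $|f_g-f_{g'}|\le2\eta\Gamma$ on $U_\eta$, the function $u_\theta M_g$ is a constant multiple of $\bar pw$, where $|\log w|\le2\eta\Gamma$ and the constant does not depend on $g$. Thus $z_\theta$ is finite on $U_{\eta_0}$, and may be differentiated twice under the integral in its interior.

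Suppose now that $\theta(U_\eta)\ge1-\eta$. Jensen's inequality gives $\int\bar pw\,\mathrm d\rho\ge e^{-4\eta\bar\Gamma}$, so

$$p_\theta(\cdot\mid g)\le b_\eta:=(1-\eta)^{-1}e^{2\eta(\Gamma+2\bar\Gamma)}\qquad(g\in U_\eta). \tag{11}$$

Here $b_\eta\downarrow1$ as $\eta\downarrow0$, and $(1+\Gamma^4)b_{\eta_0}$ is integrable. Any density $p\le b_\eta$ has $\|p-1\|_1\le2\int(b_\eta-1)\,\mathrm d\rho$. By Cauchy–Schwarz,

$$\sup_{p\le b_\eta}\int(1+\Gamma^2)\,|p-1|\,\mathrm d\rho\to0\qquad(\eta\to0). \tag{12}$$

By strong consistency, almost surely, for each $\eta$ the bound (11) holds with $\theta=\Theta_i$ for all large $i$.

**Step 2: score and Hessian.** Let $\ell_k(g)=\log Z_k(g)$. Write $\mathbb E_{i,g}$ and $\operatorname{Cov}_{i,g}$ for moments under the density $p_{\Theta_i}(\cdot\mid g)$. Write $\nabla f_h$ and $\nabla^2f_h$ for the derivatives at $g=h$. Then

$$\nabla\ell_k(h)=\sum_{i<k}\big(\nabla f_h(D_{i+1})-\mathbb E_{i,h}\nabla f_h\big),$$

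$$\nabla^2\ell_k(g)=\sum_{i<k}\big(\nabla^2f_g(D_{i+1})-\mathbb E_{i,g}\nabla^2f_g-\operatorname{Cov}_{i,g}\nabla f_g\big).$$

Let $|\psi|\le2\Gamma$. Multiply $\psi(D_{i+1})-\mathbb E_{i,h}\psi$ by the indicator of $\{\Theta_i(U_{\eta_0})\ge1-\eta_0\}$. Almost surely this changes finitely many terms. By (11), it produces martingale differences with uniformly bounded conditional fourth moments. The martingale strong law and (12) give $k^{-1}\sum_{i<k}\psi(D_{i+1})\to\int\psi\,\mathrm d\rho$ almost surely.

For $\psi=\nabla f_h$, the conditional covariances tend to $I$. The martingale central limit theorem gives

$$\Delta_k:=k^{-1/2}I^{-1}\nabla\ell_k(h)\Rightarrow N(0,I^{-1}).$$

Next apply the strong law to the entries of $\nabla^2f_h$, and to $\sup_{g\in U_\eta}\|\nabla^2f_g-\nabla^2f_h\|$, whose integral tends to $0$ with $\eta$. Together with (12) and dominated convergence, this gives

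$$\lim_{\eta\to0}\limsup_{k\to\infty}\sup_{g\in U_\eta}\big\|k^{-1}\nabla^2\ell_k(g)+I\big\|=0\quad\text{almost surely}. \tag{13}$$

The bound obtained for the inner upper limit is deterministic.

**Step 3: Laplace approximation.** Fix $\eta$ such that, almost surely, $\nabla^2\ell_k\preceq-kI/2$ on $U_\eta$ for large $k$. Let $\pi$ be the prior density. Under $\Theta_k(\cdot\mid U_\eta)$, the variable $x=\sqrt k(g-h)$ has density proportional to

$$\lambda_k(x)=\frac{\pi(h+x/\sqrt k)}{\pi(h)}\,e^{\ell_k(h+x/\sqrt k)-\ell_k(h)}\,\mathbf 1_{|x|\le\eta\sqrt k}.$$

By Taylor's theorem and (13), almost surely $\lambda_k(x)e^{-x^\top I\Delta_k}$ tends to $e^{-x^\top Ix/2}$ for every $x$, and is eventually bounded by $Ce^{-x^\top Ix/4}$. The convergence therefore holds in $L^1(e^{b|x|}\mathrm dx)$ for every $b$. Since $(\Delta_k)$ is tight,

$$\int\big|\lambda_k(x)-e^{x^\top I\Delta_k-x^\top Ix/2}\big|\,\mathrm dx\to0\quad\text{in probability}.$$

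The Gaussian function here has integral at least $\int e^{-x^\top Ix/2}\mathrm dx$, so the same convergence holds after normalization. Finally, $\Theta_k(U_\eta)\to1$ removes the conditioning. ∎

### B.3 Proof of Theorem 5.1

**(a)** Let $x=k\epsilon^2$. We use Theorem 2.1 of van der Vaart and van Zanten (2008). Under our assumptions, for each $C>1$ it provides a set that is covered by at most $e^{6Cx}$ uniform balls of radius $3\epsilon$ and contains $W$ with probability at least $1-e^{-Cx}$. It also gives $\Pr(\|W-h\|_\infty<2\epsilon)\ge e^{-x}$.

The formula for $M_w$ makes sense for all $w\in C[0,1]$. It is unchanged by adding a constant to $w$, and $\|\log(M_w/M_{w'})\|_\infty\le2\|w-w'\|_\infty$. Hence $\theta_0(B_{1,4\epsilon})\ge e^{-x}$.

Let $w_j$ be the centers of the balls, and put

$$A_j=\{g:\|\log(M_g/M_{w_j})\|_\infty\le6\epsilon\}.$$

The complement $A_0$ of their union has prior mass at most $e^{-Cx}$. Mixtures over $A_j$ obey the same bound as its columns, so they lie within $r$-distance $3\epsilon$ of $M_{w_j}$. If $A_j$ meets $\{g:r(g,h)\ge R\epsilon\}$, then $r(A_j,h)\ge(R-6)\epsilon$.

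Apply (6) to these sets and $A_0$, with $L=1$ and $t=e^x$. With $b=16c_1+3$ we have $t\Lambda\le e^{bx}$, so the bound is at most

$$e^{-x/(3e)}+e^{bx}\big(e^{-Cx/3}+e^{6Cx-(R-6)^2x/3}\big).$$

Take $C=3(b+1)$, and then $R>6$ with $(R-6)^2\ge3(6C+b+1)$. The total is at most $3e^{-x/9}$.

**(b)** We use the Varshamov–Gilbert bound and Fano's inequality in the standard way (Tsybakov, 2009, Chapter 2). Let $\psi\ne0$ be smooth, supported in $(0,1)$, with integral zero. For $J\ge8$ and $\omega\in\{0,1\}^J$, put

$$g_\omega(y)=aJ^{-\beta}\sum_{j=0}^{J-1}\omega_j\psi(Jy-j).$$

For a small $a>0$ independent of $J$, these functions lie in the unit ball of $C^\beta$, and their differences are bounded by $1$. Select at least $2^{J/8}$ words at pairwise Hamming distance at least $J/8$. Let $g\ne g'$ be two of the selected functions. Below, $a'$ and $a''$ depend only on $\beta$ and $\psi$.

In computing $r(g,g')$, we may replace the log-ratio by $g-g'$ and restrict to $|t|\le1$. Since $\tanh(|y|/2)\ge|y|/3$ for $|y|\le2$, and $g-g'$ has mean zero,

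$$r(g,g')\ge\tfrac13\|g-g'\|_2\ge a'J^{-\beta}.$$

Given the same past, the two teaching densities differ by the factor $e^{g-g'}$ and a normalization. By Hoeffding's lemma, their divergence is at most $\|g-g'\|_\infty^2/2$. By the chain rule, the divergence between $P_g$ and $P_{g'}$ on $\mathcal F_k$ is at most $a''kJ^{-2\beta}$.

Fano's inequality now bounds the average error of any rule for identifying $\omega$ from below by

$$1-\frac{a''kJ^{-2\beta}+\log2}{(J/8)\log2}. \tag{14}$$

This is at least $1/2$ when $J$ is a large multiple of $k^{1/(2\beta+1)}$. An estimator within $r$-distance less than $a'J^{-\beta}/2$ of the truth identifies $\omega$, which proves (b). ∎

The same family shows that $\log m$ is needed in Theorem 4.1. Give it the uniform prior, and guess $\omega$ by sampling from $\Theta_k$. For large $J$, (14) shows that an average error below $1/2$ requires $k\gtrsim J^{1+2\beta}\gtrsim(\log m)/\min_hr_h^2$.

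## Appendix C. Proof of Lemma 2.1

We construct the scaling by discrete approximation, a strategy also used by Ghosal, Nutz and Bernton (2022).

For a density $F$, put $m_\delta(F)=\inf\{\int_EF\,\mathrm d\rho:\rho(E)\ge\delta\}$. This function is 1-Lipschitz in $L^1$, and $F\in\mathcal M$ exactly when $m_{1/j}(F)>0$ for all $j$. So $\mathcal M$ is a $G_\delta$ subset of $L^1$, hence Polish.

We use the standard fact that a Borel map into $L^0(\rho)$, with convergence in measure, has a jointly measurable version. In particular, $(d,F)\mapsto F(d)$ has a positive Borel version. Pushing $\theta$ forward by the Borel map $h\mapsto M_h$, we may assume $\mathcal H=\mathcal M$.

**Uniqueness.** Let $u,u'$ be scalings of $\theta$, with normalizers $z,z'$ and densities $p,p'$. Put $a=u'/u$ and $b=z'/z$, so that $p'=pa/b$. The measures $p\,(\rho\otimes\theta)$ and $p'\,(\rho\otimes\theta)$ have the same marginals. Hence

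$$\iint\big(\arctan a(d)-\arctan b(F)\big)(p'-p)\,\mathrm d\rho\,\mathrm d\theta=0.$$

The integrand is nonnegative, and positive wherever $a(d)\ne b(F)$. So $a$ is constant almost everywhere.

**Finite support.** Let $\theta=\sum_jt_j\delta_{F_j}$ with all $t_j>0$. The function

$$\Phi(x)=\int\log\frac{\sum_je^{x_j}F_j}{\sum_jF_j}\,\mathrm d\rho-\sum_jt_jx_j$$

is finite, smooth, convex, and invariant under adding a constant to all coordinates. For nonconstant $x$, we have $\Phi(sx)/s\to\max_jx_j-\sum_jt_jx_j>0$ as $s\to\infty$. So $\Phi$ has a minimizer $x$. The first-order conditions say that $u=1/\sum_je^{x_j}F_j$ is a scaling.

**Tightness.** Let $\theta_i\to\theta$ weakly. Let $u_i$ be a scaling of $\theta_i$ with median $1$ under $\rho$, and let $z_i$ be its normalizer. The measure

$$\pi_i(\mathrm dd,\mathrm dF)=\frac{u_i(d)F(d)}{z_i(F)}\,\rho(\mathrm dd)\,\theta_i(\mathrm dF)$$

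has marginals $\rho$ and $\theta_i$, and satisfies

$$\pi_i(u_i\le t,\ z_i\ge s)\le t/s. \tag{15}$$

Choose a compact $C\subset\mathcal M$ with $\theta_i(C)\ge3/4$ for all $i$, and let $c_\delta=\min_Cm_\delta>0$. If $\rho(u_i\ge t)\ge\delta$, then $z_i\ge tc_\delta$ on $C$. By (15),

$$\tfrac12\le\rho(u_i\le1)\le\tfrac14+\frac1{tc_\delta},$$

so $t\le4/c_\delta$. Therefore $\rho(u_i\ge5/c_\delta)<\delta$, and (15) gives $\theta_i(z_i\ge s)\le\delta+5/(c_\delta s)$. In the other direction, $z_i\ge m_{1/2}$, which is bounded below on compact sets. So the laws of $(F,1/z_i(F))$ under $\theta_i$ are tight on $\mathcal M\times(0,\infty)$.

**Passage to the limit.** Along a subsequence, Skorokhod's theorem realizes these laws as $(F_i,V_i)\to(F,V)$ almost surely, where $F$ has law $\theta$ and $0<V<\infty$. The scaling equations read

$$u_i\,\mathbb E[V_iF_i]=1,\qquad V_i\int u_iF_i\,\mathrm d\rho=1.$$

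By Egorov's theorem, there are increasing events $\Omega_j$, with $\Pr(\Omega_j)\ge1-2^{-j}$, on which $V$ is bounded and $V_i\to V$ uniformly. Then

$$w_{ij}:=\mathbb E[V_iF_i;\Omega_j]\longrightarrow w_j:=\mathbb E[VF;\Omega_j]>0\quad\text{in }L^1(\rho).$$

Moreover, $u_iw_{ij}\le1$ and $\int u_iw_{ij}\,\mathrm d\rho=\Pr(\Omega_j)$. So $\log(u_iw_{ij})\to0$ in measure as $j\to\infty$, uniformly in $i$. It follows that $\log u_i$ is Cauchy in measure. Call its limit $\log u$.

Bounded convergence gives $uw_j\le1$ and $\int uw_j\,\mathrm d\rho=\Pr(\Omega_j)$. Letting $j\to\infty$ yields $u\,\mathbb E[VF]=1$. By Fatou's lemma, $V\int uF\,\mathrm d\rho\le1$ almost surely. This variable has expectation $1$, so it equals $1$. Hence $u$ is a scaling of $\theta$.

Finitely supported measures are weakly dense, so every $\theta$ has a scaling. Normalize it by $\int\arctan(\log u_\theta)\,\mathrm d\rho=0$. The subsequence argument and uniqueness show that $\theta\mapsto\log u_\theta$ is continuous into $L^0(\rho)$. It therefore has a jointly Borel version. ∎
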